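# Ising Models with Bounded Degree and Fields Have Near-Linear Exact Dag Explanations Below the Uniqueness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric associations whose graph is not moral can still be generated by a directed acyclic graph (dag) with hidden variables. We ask how large that dag must be. Consider Ising models with $n$ variables, degree at most a constant $\Delta\ge3$, bounded fields, and couplings of absolute value at most $\beta$. If $(\Delta-1)\tanh\beta<1$, every such model is *exactly* a margin of a Bayesian network with $n(\log n)^{O(1)}$ binary nodes, each with at most two parents. The network has real parameters, which we do not claim to compute efficiently. If $(\Delta-1)\tanh\beta>1$, networks of polynomial size approximate all such models if and only if they approximate the uniform distribution on the solutions of every satisfiable Boolean circuit.

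## 1 INTRODUCTION

An analyst who has fitted an undirected graphical model knows which pairs of variables remain dependent given all the others. The model does not say how the data could have been produced. A dag does say so, since it lists finitely many steps, each drawing one variable given a few earlier ones. Pearl and Wermuth [13] asked when a description of the first kind can be replaced by one of the second. Verma and Pearl [19] showed that the graphical form of this question, whether a given graph is moral, is $\mathcal{NP}$-complete. Here we study the distributions themselves, including those whose graph is not moral.

The usual accounts of such distributions go beyond finite dags. One account is *selection*: units are generated recursively, and only those meeting some condition are observed. Another is *feedback*: the variables are updated repeatedly, and the model is the limit of an infinite process. Cox and Wermuth [4] examine the difficulty for the chordless four-cycle, and Lauritzen and Richardson [11] develop the feedback account. A finite dag on the observed variables always exists, but even for cubic graphs its tables can have exponential size.

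The literature on perfect simulation comes closest to supplying a small dag. Coupling from the past [16] is exact, but its running time is unbounded. The generator of Jerrum, Valiant and Vazirani [9], combined with Weitz's approximation scheme [20], has bounded running time. However, it may fail, and the exponent in its time bound grows near the uniqueness threshold. Göbel, Liu, Manurangsi and Pappik [8] make Markov chain samplers exact by occasionally performing an exponential computation, and they ask about guarantees stronger than expected time. Two recent papers [6, 7] give exact local samplers throughout the uniqueness regime. Their efficiency guarantees are probabilistic and assume random access to the graph. A dag must contain every step that might ever be needed, with its wiring fixed in advance. Cutting off a perfect sampler therefore gives only an approximation.

This paper shows that exactness can be had at near-linear size. Our main result, Theorem 5.1, covers every Ising model with bounded degree and bounded fields strictly below the uniqueness threshold, whatever its graph and the signs of its couplings. It extends to sufficiently weak interactions of higher order (Corollary 5.2). A simpler argument treats sparse, well-conditioned normal models using real-valued nodes (Proposition 3.2). Above the threshold, small approximate explanations of all Ising models would make selection by any circuit dispensable (Theorem 6.1), contrary to a cryptographic hypothesis [2].

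The proof uses Weitz's tree and Barvinok's interpolation [1]. It also expands the tree recursion around a computed approximation, an idea found in [7]. The new steps are to fit this expansion into a fixed near-linear dag and to cancel the truncation error exactly.

These are existence results. Some parameters of the dag depend on the partition function, and the constants are large. The explanations are generally not faithful, which cannot be avoided when the graph is not moral (Proposition 2.4). We do not treat the threshold itself.

## 2 PRELIMINARIES

**2.1 Definition.** A *network* is a Bayesian network whose nodes are binary and have at most two parents, with arbitrary real conditional probabilities. Its *size* is its number of nodes. It *explains* a distribution $P$ on $\{\pm1\}^n$ if $P$ is the joint distribution of $n$ designated nodes. Networks used as components may also have input nodes. □

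**2.2 Definition.** For $\Delta\ge3$, the class $\mathcal I(\Delta,\beta,h)$ consists of the distributions
$$P(x)\propto\exp\Big(\sum_{v\in V}h_vx_v+\sum_{uv\in E}J_{uv}x_ux_v\Big),\qquad V=\{1,\dots,n\},$$
where $G=(V,E)$ has maximum degree at most $\Delta$, $|J_{uv}|\le\beta$ and $|h_v|\le h$. With $\mu_v=\tanh h_v$ and $\theta_{uv}=\tanh J_{uv}$, we have
$$P(x)=\frac1Z\prod_v\frac{1+\mu_vx_v}2\prod_{uv}(1+\theta_{uv}x_ux_v).\tag{1}$$
The odds ratio of $u$ and $v$, given all other variables, is $e^{4J_{uv}}$. □

**2.3 Problem.** *How large must a network be to explain a given member of $\mathcal I(\Delta,\beta,h)$?* □

We first note that hidden variables do not help if the missing edges must be read off the dag.

**2.4 Proposition.** *Let $D$ be a dag on $V$ and some hidden nodes. Join two members of $V$ when they are d-connected given the rest of $V$. The resulting graph $G$ is the moral graph of a dag on $V$.*

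**Proof:** Delete the hidden nodes that are not ancestors of $V$, and form the moral graph of what remains. For each connected component $A$ of its hidden part, let $\partial A\subseteq V$ be the set of neighbours of $A$. By the criterion of [10], $G$ consists of the moral edges within $V$ together with cliques on the sets $\partial A$.

Fix a topological order. Every member of $\partial A$ is, or precedes, an observed child of $A$. So the last member $v$ of $\partial A$ has a parent in $A$. Consequently its observed parents lie in $\partial A$, and it is the last member for no other component. Keep the arrows within $V$, and add arrows from $\partial A\setminus\{v\}$ to $v$ for each $A$. The families of this dag are cliques of $G$ and cover all its edges. □

**2.5 Example.** For generic parameters in (1), every dependence permitted by $G$ holds. A dag on $V$ alone must then give each vertex, as parents, all earlier vertices joined to it by a path whose interior vertices are later. Some vertex thus has at least as many parents as the treewidth of $G$. On a cubic expander its table has $2^{\Omega(n)}$ rows. □

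Throughout, $n\ge2$, and $C$ denotes a constant that depends only on $\Delta,\beta,h$ and may change from line to line. We write $\tilde O(n)$ for $Cn(\log n)^c$ with $c$ absolute.

We describe networks by programs. A multitape Turing machine running for $T$ steps is simulated by a Boolean circuit of size $O(T\log T)$ [15]. Fixed tables and random bits enter as root nodes. In time $\tilde O(n)$ such a machine can sort $O(n)$ records of $O(\log n)$ bits, and hence perform a batch of $O(n)$ table look-ups. It can also multiply a list of dyadic rationals in time near-linear in their total length, using a product tree and [17]. A bit with a computed dyadic probability is drawn exactly by comparison with fair bits. We need one more fact, which follows the method of Pippenger [14].

**2.6 Lemma.** *Suppose a machine runs in time $\tilde O(n)$ and also has an array of $O(n)$ cells of $O(\log n)$ bits. Suppose it makes $O(n)$ accesses, and lists all their addresses before the first one. Then a network of size $\tilde O(n)$ simulates it.*

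**Proof:** To simulate a stretch of $k$ accesses without the array, hold their addresses and the current contents of the at most $k$ cells concerned. By sorting, extract the corresponding data for the first half of the stretch. Simulate that half recursively, merge in the updated contents, and treat the second half in the same way. The lists are kept on a stack. Each of the $O(\log n)$ levels of the recursion costs $\tilde O(n)$. □

## 3 SUFFICIENT CONDITIONS FOR AN EXACT EXPLANATION

The first condition lets us assume that the parameters are short dyadic numbers.

**3.1 Lemma.** *Obtain $\tilde P$ from $P\in\mathcal I(\Delta,\beta,h)$ by rounding all $\mu_v$ and $\theta_{uv}$ towards zero to $\lceil\log_2n+C\rceil$ binary places, with $C$ large. If a network of size $s$ explains $\tilde P$, then one of size $2s+O(n)$ explains $P$.*

**Proof:** Let $k=n+|E|$. Divide each factor in (1) by its rounded version, and normalize each quotient by its maximum. This gives
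$$P(x)/\tilde P(x)=c\prod_{i=1}^k(1-\epsilon_i(x))=c\,(1-q(x)),$$
where each $\epsilon_i$ depends on at most two variables and lies in $[0,1/(2k)]$. Hence $q\le1/2$ and $c=1+c\,\mathbb E_{\tilde P}\,q\le2$.

Since $q=\sum_i\epsilon_i\prod_{j<i}(1-\epsilon_j)$, a bit of probability $cq(x)$ takes $O(n)$ nodes. Choose $i$ uniformly, and take the conjunction of bits with probabilities $ck\epsilon_i(x)$ and $1-\epsilon_j(x)$ for $j<i$.

Draw $x$ from $\tilde P$, and with probability $cq(x)$ replace it by an independent draw. The result has distribution $\tilde P(x)(1-cq(x)+c\,\mathbb E_{\tilde P}\,q)=P(x)$. □

Two draws also suffice for normal distributions.

**3.2 Proposition.** *Let $K$ be an $n\times n$ concentration matrix with $m$ non-zero entries and condition number $\kappa$. Then $N(0,K^{-1})$ is exactly a margin of a dag with $O(m\kappa\log n)$ real-valued nodes. Its roots are real constants and independent standard normal or uniform variables. Every other node performs one arithmetic operation, square root or comparison.*

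**Proof:** Scale the spectrum of $K$ into $[1/\kappa,1]$. Let $q$ be the Taylor polynomial of $\lambda^{-1/2}$ at $1$ of degree $d=\lceil\kappa\ln4n\rceil$. The coefficients of the powers of $1-\lambda$ are positive and decreasing. So on the spectrum,
$$0\le1-\sqrt\lambda\,q(\lambda)\le(1-\lambda)^{d+1}\le 1/(4n).$$
Thus $M=q(K)Kq(K)$ has spectrum in $[1-1/(2n),1]$.

Put $s(z)=z^TMz/z^Tz$. Under $N(0,M^{-1})$ the direction has density $f=(\det M)^{1/2}s^{-n/2}$ relative to the uniform distribution, and $1/2\le f\le3/2$. Given the direction, the length is distributed as $\chi_n/\sqrt s$.

Draw a standard normal vector $z$. Keep it with probability $f(z)-1/2$, and otherwise replace it by an independent one. Its direction now has density $f$, so $z/\sqrt{s(z)}\sim N(0,M^{-1})$. Multiply this vector by $q(K)$. The whole computation takes $O(d)$ products with $K$. □

In the binary case we shall know the error of an approximation only through a random estimate.

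**3.3 Definition.** A *$\delta$-coin* for a function $e:\{\pm1\}^n\to\mathbb R$ is a network that, on input $x$, outputs $1$ with probability $\frac12(1+e(x)/\delta)$. □

A mixture of a $\delta_1$-coin for $e_1$ and a $\delta_2$-coin for $e_2$, with weights proportional to $\delta_1$ and $\delta_2$, is a $(\delta_1+\delta_2)$-coin for $e_1+e_2$.

As in [8], we shall correct an approximation on a rare branch. The next lemma does so without computing the error, so the rare branch is as small as the common one.

**3.4 Lemma.** *There is $a=a(\Delta,\beta,h)>0$ with the following property. Let $P\in\mathcal I(\Delta,\beta,h)$. Suppose a network of size $s$ returns each $x$ with probability $Q(x)$, and otherwise reports failure. Suppose $P-Q$ has a $\delta$-coin of size $s$ with $\delta\le a^n$. Then a network of size $O(s+n)$ explains $P$.*

**Proof:** Let $\psi_i$ be the factors in (1). Then $\delta/P(x)=\lambda\prod_i(\min\psi_i)/\psi_i(x)$, where $\lambda\le C^n\delta\le1$ if $a$ is small. So $O(n)$ nodes produce a bit of probability $\delta/P(x)$. When this bit is $1$, replace the given coin by a fair one. We obtain a $\delta$-coin for
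$$e=(P-Q)(1-\delta/P).$$

Define $\alpha$ by $\alpha/(1-\alpha)=2^{n+1}\delta$. A *trial* does one of two things.

1. With probability $1-\alpha$, it runs the given network and retains its output $x$ with probability $1-\delta/P(x)$.
2. With probability $\alpha$, it draws $x$ uniformly and retains it if the coin for $e$ shows $1$.

The probability that a trial retains $x$ is
$$(1-\alpha)\big[Q(x)(1-\delta/P(x))+\delta+e(x)\big]=(1-\alpha)P(x).$$

It remains to remove the failures. Fix $x^0$ with $p=P(x^0)\ge2^{-n}$, and put $\sigma=\alpha^2/((1-\alpha)^2p)$. Then $\sigma\le4\cdot8^n\delta^2\le1$ for small $a$. Run a trial, and if it retains $x^0$, discard that result with probability $\sigma$. If there is now no result, run a second trial. If that fails too, output $x^0$. Each $x\ne x^0$ is output with probability
$$(1-\alpha)P(x)\big[1+\alpha+(1-\alpha)p\sigma\big]=P(x).$$
The remaining probability, which is $P(x^0)$, goes to $x^0$. □

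## 4 AN EXPANSION OF THE CONDITIONAL MEANS

In this section $(\Delta-1)\tanh\beta<1$, and all $\mu_v,\theta_{uv}$ are dyadic with $O(\log n)$ bits. At each vertex, label the incident edges with distinct *ports* from $\{0,\dots,\Delta-1\}$.

**4.1 Definition.** The nodes of the tree $T(v,x)$ are the non-backtracking walks from $v$. A walk is not extended once it reaches a vertex $y<v$ or returns to a vertex it has visited. Such nodes are *fixed*, and the others are *free*.

A fixed node $u$ of the first kind has $m_u=x_y$. One of the second kind has $m_u=+1$ if the port of return exceeds the port by which the walk left that vertex, and $m_u=-1$ otherwise. A free node has
$$m_u=\tanh H_u,\qquad H_u=h_u+\sum_{c\text{ child of }u}\operatorname{artanh}(z\,\theta_{uc}m_c).\tag{2}$$
Here $z$ is a parameter, and $h_u,\theta_{uc}$ are inherited from $G$. We denote the root by $v$. □

We use Weitz's theorem [20] in its standard form for two-state spin systems. For $z\in[0,1]$, it says that $m_v$ is the conditional mean of $X_v$ given $x_1,\dots,x_{v-1}$, in the model (1) with every $\theta_{uv}$ multiplied by $z$.

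Fix $\kappa$ with $\tanh\beta<\kappa<1/(\Delta-1)$, and put $H_0=h+\Delta\beta$.

**4.2 Lemma.** *There is a convex open neighbourhood $\Omega\subset\{|z|<3/2\}$ of $[0,1]$, depending only on $\Delta,\beta,h$, on which the following hold for all these trees and their truncations.*

*(a) The $H_u$ and the summands in (2) are holomorphic and bounded by $C$, and $|\operatorname{Im}H_u|\le1$.*

*(b) If $y$ is free and lies $R$ levels below $u$, then $|\partial m_u/\partial m_y|\le C\kappa^R$.*

*(c) Deleting all nodes more than $S$ levels below $u$ changes $m_u$ by at most $C((\Delta-1)\kappa)^S$.*

**Proof:** Put $g(a,H)=\operatorname{artanh}(a\tanh H)$. For real arguments with $|a|<1$ we have $|\partial_Hg|\le|a|$. Let $\mathcal A$ and $\mathcal H$ be the closed complex $\sigma$-neighbourhoods of $[-\tanh\beta,\tanh\beta]$ and $[-H_0,H_0]$. By compactness we can choose $\sigma\in(0,1/2)$ so that, on $\mathcal A\times\mathcal H$, the functions $g$ and $\operatorname{artanh}(\pm a)$ are holomorphic and $|\partial_Hg|\le\kappa$. Let $C_0$ bound their derivatives in $a$.

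Choose $\zeta\in(0,\sigma)$ with $(\Delta-1)(\kappa\sigma/2+C_0\zeta)\le\sigma/2$, and let $\Omega$ be the open $\zeta$-neighbourhood of $[0,1]$. Suppose $|z-z_0|<\zeta$ with $z_0\in[0,1]$. Then $H_u(z_0)\in[-H_0,H_0]$. Induction from the leaves gives $|H_u(z)-H_u(z_0)|\le\sigma/2$ at nodes other than the root. The root may have $\Delta$ children, and there the bound is $\sigma$.

Thus all $H_u(z)$ lie in $\mathcal H$, which proves (a). The chain rule gives (b). For (c), the two trees give values in the convex set $\mathcal H$ at every common free node. A difference at level $S$ therefore shrinks by a factor $\kappa$ at each level, and level $S$ has at most $\Delta(\Delta-1)^{S-1}$ nodes. □

Following Barvinok [1], choose a polynomial $\varphi$ with dyadic coefficients and a number $r>1$ such that
$$\varphi(0)=0,\qquad\varphi(1)=1,\qquad\varphi(t)\in\Omega\ \text{ for }|t|\le r^2.$$
Indeed, $\log(1-at)/\log(1-a)$ maps the closed unit disc into $\Omega$ when $a<1$ is close to $1$. A long Taylor truncation, slightly perturbed, serves as $\varphi$.

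From now on $z=\varphi(t)$. Put
$$w_t(x)=\prod_v\frac{1+\mu_vx_v}2\prod_{uv}(1+\varphi(t)\theta_{uv}x_ux_v),\qquad Z_t=\sum_xw_t(x).$$
Weitz's theorem gives $Z_t\prod_v\frac12(1+x_vm_v)=w_t(x)$ as an identity in $z\in[0,1]$, and hence on $\Omega$. There $|z\theta_{uv}|\le3/4$, so $|w_t(x)|\ge C^{-n}$. It follows that for $|t|\le r^2$,
$$\frac{w_t(x)}{Z_t}=\prod_v\frac{1+x_vm_v(t)}2,\qquad\Big|\frac1{Z_t}\Big|\le C^n.\tag{3}$$

We next name descendants in a way that does not depend on the graph.

**4.3 Definition.** A *dart* is a pair (vertex, port). *Step $i$* adds $i$ to the port modulo $\Delta$ and then crosses the edge at that port, arriving at its other dart. If the port is unused, no crossing is made. Each step is a permutation of the darts.

For a given $R$, let $W$ be the set of words of $R$ steps in which all steps after the first are non-zero. Thus $|W|=\Delta(\Delta-1)^{R-1}$. A node of $T(v,x)$ carries the dart at which it arrives, and the root carries $(v,0)$. Every node $R$ levels below $u$ is reached by exactly one $y\in W$, and is written $uy$. For the empty word $o$ we put $uo=u$. □

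**4.4 Lemma.** *There are constants $R,S,L,\epsilon>0$ and a finite set of* rules*, all depending only on $\Delta,\beta,h$, as follows. A rule $\gamma$ has a degree $j(\gamma)\in\{1,\dots,L\}$, a set $\omega(\gamma)\subseteq W\cup\{o\}$, and a probability $\pi(\gamma)$ that is a power of two. These probabilities sum to $1/4$. Every free node $u$ has a polynomial $A_u(t)$, of degree at most $L$ and with coefficients bounded by $C$, and numbers $c_u(\gamma)$, such that:*

*(a) The remainders $\rho_u=m_u-A_u$ satisfy*
$$\rho_u=\sum_\gamma c_u(\gamma)\,t^{j(\gamma)}\prod_{y\in\omega(\gamma)}\rho_{uy},$$
*where $c_u(\gamma)=0$ unless all the $uy$ in the product exist and are free.*

*(b) $|c_u(\gamma)|\,\epsilon^{|\omega(\gamma)|-1}\le\pi(\gamma)/2$ and $|A_u(1)|\le1-\epsilon$.*

*(c) The $c_u(\gamma)$ and the coefficients of $A_u$ are dyadic with $O(\log n)$ bits. They are determined by the dart of $u$ and the first $S$ levels below $u$.*

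**Proof:** We shall choose $R$, then $\epsilon$, then an accuracy $\eta\le1$.

Give a spin $s_y=\pm1$ to each free node at most $R$ levels below $u$, including $u$. Fixed nodes keep their values. Form the product of the following factors:

1. $(1+\mu_ys_y)/2$ for each free node above level $R$;
2. $(1+m_ys_y)/2$ for each free node at level $R$;
3. $1+\varphi(t)\theta_{yy'}s_ys_{y'}$ for each edge.

Let $D_u$ be the sum of this product over the spins, and let $N_u$ be the same sum with an extra factor $s_u$. Both are polynomials in $t$ and are affine in each level-$R$ argument $m_y$. At $t=0$ we have $D_u=1$ and $N_u=\mu_u$ for all values of the arguments.

Write $g_c$ for the summands in (2). The identity
$$\frac{1+\mu_ys}2\prod_c(1+s\tanh g_c)=\frac{\cosh H_y}{\cosh h_y\prod_c\cosh g_c}\cdot\frac{1+s\tanh H_y}2$$
lets us sum from the bottom up. It shows that $N_u/D_u$ is the $R$-fold recursion (2). By Lemma 4.2(a) it also shows that, at the true arguments, $|1/D_u|$ is bounded in terms of $R$.

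We now approximate $m_u$ and this true value of $1/D_u$. First compute them in the tree truncated far below $u$, using Lemma 4.2(c). The results are holomorphic and uniformly bounded on $|t|\le r^2$. Truncate their Taylor series, and round the non-constant coefficients to dyadic numbers. We obtain polynomials $A_u$ and $Y_u$ with
$$A_u(0)=\mu_u,\quad Y_u(0)=1,\quad|A_u-m_u|\le\eta,\quad|Y_u-1/D_u|\le\eta\qquad(|t|\le r).$$
The depth, degree and precision needed are bounded in terms of $R$ and $\eta$.

Consider the following polynomial in $t$ and indeterminates $\rho$:
$$\Phi_u=\rho_u+Y_u\big[N_u(A+\rho)-(A_u+\rho_u)D_u(A+\rho)\big].$$
The true remainders satisfy $\rho_u=\Phi_u$, and $\Phi_u$ vanishes identically at $t=0$. Let $c_u(j,\omega)$ be the coefficient of $t^j\prod_{y\in\omega}\rho_{uy}$. With the pairs $(j,\omega)$ as rules, (a) and (c) hold for suitable $S$ and $L$.

For (b), we give a bound $M_\omega$ on the coefficient of $\prod_{y\in\omega}\rho_{uy}$, valid on $|t|\le r$. Below, $M$ depends on $R$ but not on $\epsilon$ or $\eta$.

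1. The constant term $Y_u[N_u(A)-A_uD_u(A)]$ and the coefficient $1-Y_uD_u(A)$ of $\rho_u$ both vanish when the approximations are replaced by the true values. For these, take $M_\omega=M\eta$.
2. For $y\in W$, the coefficient of $\rho_{uy}$ is $Y_u[\partial_yN_u(A)-A_u\partial_yD_u(A)]$. At the true values it equals $\partial m_u/\partial m_{uy}$. Take $M_\omega=C\kappa^R+M\eta$, with $C$ from Lemma 4.2(b).
3. For $|\omega|\ge2$, take $M_\omega=M$.

For $\epsilon\le1$ it follows that
$$\sum_\omega M_\omega\epsilon^{|\omega|-1}\le C|W|\kappa^R+2^{|W|+1}M\epsilon+M\eta\,(1/\epsilon+|W|+1).$$
Since $(\Delta-1)\kappa<1$, we can choose $R$, $\epsilon$ and $\eta$ in turn to make this at most $(r-1)/16$. We also require $\tanh H_0+\eta\le1-\epsilon$, which gives the bound on $A_u(1)$.

Cauchy's estimate gives $|c_u(j,\omega)|\le M_\omega r^{-j}$. Let $\pi(j,\omega)$ be the least power of two that is at least $2M_\omega\epsilon^{|\omega|-1}r^{-j}$. These numbers sum to at most $1/4$. Add rules with zero coefficients to make the sum exactly $1/4$. □

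We enlarge $L$ so that $L\ge\deg\varphi$ and $L+1$ is a power of two.

**4.5 Definition.** A *witness* $\tau$ is a finite rooted tree labelled by rules, in which a node labelled $\gamma$ has one child for each $y\in\omega(\gamma)$. We write $|\tau|$ for its number of nodes, $\deg\tau$ for the sum of their degrees, and $\pi(\tau)$ for the product of their probabilities.

Place the root of $\tau$ at the root of $T(v,x)$. If a node is placed at $u$, place its $y$-child at $uy$. Let $c_v(\tau,x)$ be the product of the resulting numbers $c_u(\gamma)$, or $0$ if some node cannot be placed at a free node. □

All rules have positive degree, so the equations in Lemma 4.4(a) have a unique solution in formal power series. The sums over witnesses satisfy these equations. Also, the numbers $|\omega(\gamma)|-1$ sum to $-1$ over any witness. Therefore
$$m_v(t)=A_v(t)+\sum_\tau c_v(\tau,x)\,t^{\deg\tau},\qquad|c_v(\tau,x)|\le\epsilon\,2^{-|\tau|}\pi(\tau).\tag{4}$$

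## 5 COMPLEXITY ANALYSIS

**5.1 Theorem.** *Fix $\Delta\ge3$, $h$ and $\beta$ with $(\Delta-1)\tanh\beta<1$. Every $n$-variable distribution in $\mathcal I(\Delta,\beta,h)$ is explained by a network of size $\tilde O(n)$.*

**Proof:** By Lemma 3.1 we may assume the setting of Section 4. We first construct a sampler that fails when it exceeds a budget $B$, and show that it fits in a small network. We then compare both its output $Q$ and the target $P$ with one Taylor truncation $P^*$. The two comparisons yield the coin required by Lemma 3.4.

The budget $B$ is a constant multiple of $n$, chosen last. The constants in the bounds $C^n$ below do not depend on this choice.

### 5.1.1 Construction

A *draw* is the symbol "stop" with probability $3/4$, and the rule $\gamma$ with probability $\pi(\gamma)$. An *attempt* at $v$ builds a witness in depth-first order, using one draw per node. It ends when a stop is drawn or the witness is complete. It completes $\tau$ with probability $\pi(\tau)$.

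A complete witness has a depth-first tour of $2(|\tau|-1)$ moves. Start at the dart $(v,0)$. On descending to a $y$-child apply the permutation $y$, and on returning apply its inverse.

Following a long tour one move at a time would be too costly without random access, so we guess checkpoints. Let $b=\lceil\log_2(\Delta n)\rceil$, and cut the tour into pieces of $2b$ moves, the last possibly shorter. For each piece except the first, guess its starting dart with $b$ fair bits. The attempt *succeeds with $\tau$* if it completes $\tau$ and all its guesses are right.

At most $|\tau|$ bits are guessed. So the probability $\nu(\tau)$ of this event is a power of two, and $\nu(\tau)\ge2^{-|\tau|}\pi(\tau)$. Define
$$E_v(t)=\begin{cases}c_v(\tau,x)\,t^{\deg\tau}/\nu(\tau)&\text{if the attempt succeeds with }\tau,\\0&\text{if it does not succeed.}\end{cases}$$
By (4), $|E_v(1)|\le\epsilon$, and the coefficientwise expectation of $A_v+E_v$ is $m_v$. Both $A_v$ and $E_v$ depend on $x$ only through $x_1,\dots,x_{v-1}$.

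The sampler makes independent attempts at all vertices. Let $\Lambda$ be the total number of draws they require. If $\Lambda>B$, it reports failure. Otherwise, for $v=1,\dots,n$, it sets $x_v=+1$ with probability $\frac12(1+A_v(1)+E_v(1))$. This lies in $[0,1]$ by Lemma 4.4(b).

For fixed $x$, define the random polynomial
$$F(t)=\prod_v\frac{1+x_vA_v(t)+x_vE_v(t)}2 .$$
The sampler returns $x$ with probability $Q(x)=\mathbb E[\mathbf 1_{\Lambda\le B}F(1)]$. By independence and (3), the coefficientwise expectation of $F$ is $w_t(x)/Z_t$.

Put $d=L(n+B)$. For a power series $f$, let $\langle f\rangle$ be the sum of its coefficients of degree at most $d$. Define
$$P^*(x)=\langle w_t(x)/Z_t\rangle=\mathbb E\langle F\rangle .$$

### 5.1.2 Size

Suppose the attempts use $O(n)$ draws in total. We show that a network of size $\tilde O(n)$ computes $A_v$ and $E_v$ for $v=1,\dots,n$, even if $x_v$ is supplied only after $A_v$ and $E_v$ are known.

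The witnesses are built with a stack. Next, advance all pieces of all tours together. This takes $2b$ rounds, each consisting of one batch of look-ups in a table of the dart permutations. The guesses for a tour are right exactly when each piece ends at the dart guessed for the next. We thus learn which attempts succeed, and every dart on their tours. None of this depends on $x$.

Now process the vertices in order, using an array with one cell for each vertex $y$ of $G$. The cell holds $x_y$ once it is supplied. It may also hold a mark $(v,i)$, meaning that the current walk in $T(v,x)$ leaves $y$ by port $i$. Descending along a word of $W$ sets $R$ marks, and returning removes them.

The first $S$ levels below the current node are determined by its dart and by the values and current marks within distance $S$ in $G$. For each dart there are only boundedly many possibilities. By Lemma 4.4(c), all the corresponding $A_u$ and $c_u(\gamma)$ fit in one further cell per dart.

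We read $A_v$ at the root, and $c_u(\gamma)$ on first reaching each node of a witness. If a zero coefficient is met, then $E_v=0$ and the remaining accesses of that tour are made idly. Marks left behind carry the index $v$ and are ignored at later vertices. Otherwise all children of the current witness node can be placed at free nodes, and the tour continues.

Every address depends only on the darts of the tours, so all addresses can be listed beforehand by batch look-ups. The numbers to be multiplied have total length $O(n\log n)$, and $\nu(\tau)$ is a power of two. Lemma 2.6 now applies. In particular, the sampler is a network of size $\tilde O(n)$.

### 5.1.3 A Coin for $P^*-Q$

If $\Lambda\le B$, then $\deg F\le d$, so $\langle F\rangle=F(1)$. Hence
$$P^*(x)-Q(x)=\mathbb E[\mathbf 1_{\Lambda>B}\langle F\rangle].$$
We modify the random variable on the right in three steps, each of which preserves its expectation.

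First, choose a uniform subset $U\subseteq V$ and replace $F$ by
$$F_U=\prod_{v\notin U}(1+x_vA_v)\prod_{v\in U}x_vE_v .$$
Feed all attempts from one stream of draws, serving the vertices in $U$ first. Since $\deg\tau\ge|\tau|$, we have $\langle F_U\rangle=0$ unless the attempts in $U$ all succeed within the first $d$ draws. The event $\Lambda>B$ is decided by the first $B$ draws. So only $d=O(n)$ draws are ever needed.

Second, replace each factor $1+x_vA_v$ by $L+1$ times its term of degree $i$, with $i$ chosen independently and uniformly from $\{0,\dots,L\}$. The product is now a single monomial, whose coefficient is at most $C^n$ in absolute value.

Third, take the first $B$ draws from a different distribution, in which a stop has probability $1/2$ and the rule $\gamma$ has probability $2\pi(\gamma)$. To compensate, multiply by the likelihood ratio $3^k2^{-B}$, where $k$ is the number of stops among these draws. Every stop ends an attempt, so $\Lambda>B$ implies $k<n$.

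The result is an unbiased estimate $\xi$ of $P^*(x)-Q(x)$, with $|\xi|\le\delta_1$ for some power of two $\delta_1\le C^n2^{-B}$. By Section 5.1.2, a network of size $\tilde O(n)$ computes the dyadic number $\xi$ exactly. A bit of probability $\frac12(1+\xi/\delta_1)$ is then a $\delta_1$-coin for $P^*-Q$.

### 5.1.4 A Coin for $P-P^*$

The difference $P-P^*$ involves witnesses of unbounded size. The factorization (3) collects all of them into $O(n)$ real constants.

Write $w_t(x)=\sum_{j\le L|E|}w_j(x)t^j$ and $1/Z_t=\sum_ka_kt^k$. By (3) and Cauchy's estimate, $|a_k|\le C^nr^{-k}$. Therefore
$$P(x)-P^*(x)=\sum_{j\le L|E|}w_j(x)\,\bar a_j,\qquad\bar a_j=\sum_{k>d-j}a_k .$$
The numbers $\bar a_j$ do not depend on $x$, and have a common bound $\Gamma\le C^nr^{-B}$. For each $j$, provide one root node, a random sign of mean $\bar a_j/\Gamma$.

On input $x$, replace each edge factor of $w_t(x)$ by a random monomial, as in Section 5.1.3. The product is a monomial $\xi t^j$ with expectation $w_t(x)$. Its coefficient is dyadic and is bounded by a power of two $\Gamma'\le C^n$. Draw a sign of mean $\xi/\Gamma'$ and multiply it by the $j$th root sign. The product has mean $(P(x)-P^*(x))/(\Gamma\Gamma')$. This is a $\delta_2$-coin of size $\tilde O(n)$, with $\delta_2=\Gamma\Gamma'\le C^nr^{-B}$.

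Mixing the two coins gives a $\delta$-coin for $P-Q$ with $\delta\le C^n(2^{-B}+r^{-B})$. When $B/n$ is a large enough constant, $\delta\le a^n$. Lemma 3.4 completes the proof. □

The *concentration graph* of a positive distribution joins two variables when they are dependent given all the others. Hidden spins can represent higher interactions, as in [21], and this gives the following extension.

**5.2 Corollary.** *For all $\Delta$ and $h$ there is $\epsilon_0>0$ with the following property. Let $P$ be a positive distribution on $\{\pm1\}^n$ whose concentration graph has degree at most $\Delta$. Suppose that, given the remaining variables, every log odds is at most $2h$ and every pairwise log odds ratio is at most $\epsilon_0$ in absolute value. Then a network of size $\tilde O(n)$ explains $P$.*

**Proof:** Write $\log P=\sum_AJ_Ax_A$, where $x_A=\prod_{v\in A}x_v$. The conditional log odds ratio of $u$ and $v$ is $4\sum_{A\ni u,v}J_Ax_{A\setminus\{u,v\}}$. So $J_A=0$ unless $A$ is a clique, and $|J_A|\le\epsilon_0/4$ when $|A|\ge2$. Similarly $|J_{\{v\}}|\le h$.

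Let $f=\log\cosh$, and fix $b_k$ with $f^{(k)}(b_k)\ne0$. Treat the cliques $A$ in order of size $k=\Delta+1,\dots,3$. Add a hidden spin with field $b_k$ and couplings $\pm\lambda$ to the members of $A$. Summing it out contributes $f(b_k+\sum_{v\in A}\pm\lambda x_v)$ to the log weight, up to a constant. In this function the coefficient of $x_A$ is $\pm\lambda^k(f^{(k)}(b_k)+O(\lambda))$, and the other non-constant coefficients are $O(\lambda)$. Choose $\lambda$ and the signs to match the current $J_A$, and subtract the other terms from the coefficients of the subsets of $A$.

At the end, $P$ is a margin of an Ising model with $O(n)$ spins, bounded degree and bounded fields. Its couplings tend to $0$ with $\epsilon_0$, uniformly in $n$. Theorem 5.1 applies when $\epsilon_0$ is small. □

## 6 BEYOND THE THRESHOLD

Call a family of distributions *polynomially explicable* if, for each $\epsilon>0$, its members are within total variation distance $\epsilon$ of distributions explained by networks of polynomial size. For an Ising model, size is measured against the number of variables. For a satisfiable Boolean circuit, the *selected distribution* is the uniform distribution on its satisfying inputs, and size is measured against the number of its inputs and gates.

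**6.1 Theorem.** *Let $\Delta\ge3$, $h\ge0$ and $(\Delta-1)\tanh\beta>1$. Then $\mathcal I(\Delta,\beta,h)$ is polynomially explicable if and only if the family of all selected distributions is.*

**Proof:** For the "if" part, a circuit of polynomial size computes positive integers $N(x)$ that are proportional to $P(x)$ within a factor $1\pm\epsilon$. Select the pairs $(x,i)$ with $0\le i<N(x)$, and discard $i$.

For the converse, take a satisfiable circuit of size $s$ with AND and NOT gates, and give each input and gate a $0/1$ variable. Add up the following penalties:

1. $ab-2ac-2bc+3c$ for each gate $c=a\wedge b$;
2. $(a+c-1)^2$ for each gate $c=\neg a$;
3. $1-c$ for the output $c$.

The sum is a non-negative integer that vanishes exactly on accepting computations. Substitute $(1+y_0y_a)/2$ for each variable $a$. We obtain integers $K_{ij}$ on $k\le s+1$ spins, with $\sum|K_{ij}|=O(s)$, such that the maximizers of $\sum_{i<j}K_{ij}y_iy_j$ correspond two-to-one to the satisfying inputs.

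We use the gadgets originating with Sly [18], in the form proved by Cai et al. [3, Definitions 6 and 7, Lemma 9]. (A related use of gadgets, for the problem of learning a sampler, appears in [12].) Decrease $\beta$ slightly so that $e^{2\beta}$ is rational. For coupling $-\beta$ and zero field, their result gives constants $q^-<q^+$ such that, for all $p$ and $\eta>0$, there is a graph with these properties:

1. It has $\mathrm{poly}(p,1/\eta)$ vertices and degree at most $\Delta$, and it has $p$ *terminals* of degree at most $\Delta-1$.
2. Each configuration has a *phase* $\pm1$, and each phase has probability at least $(1-\eta)/2$.
3. Given phase $\pm1$, the distribution of the terminals is pointwise within a factor $1\pm\eta$ of that of independent spins equal to $+1$ with probability $q^\pm$.

In zero field every spin has mean zero, so letting $\eta\to0$ shows that $q^++q^-=1$. The independent spins thus have mean $\pm\lambda$, where $\lambda=q^+-q^->0$.

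Take one gadget for each spin $y_i$. Join gadgets $i$ and $j$ by $\ell|K_{ij}|$ edges of coupling $\beta\operatorname{sign}K_{ij}$, using each terminal at most once. Leave at least $\ell$ terminals of every gadget unused. The resulting model lies in $\mathcal I(\Delta,\beta,0)$.

Up to total variation distance $O(k\eta)$, we may treat properties 2 and 3 as exact. The phases then have distribution proportional to
$$\prod_{i<j}\big(1+\lambda^2\tanh\beta\,\operatorname{sign}(K_{ij})\,y_iy_j\big)^{\ell|K_{ij}|}\ \propto\ \exp\Big(\ell J\sum_{i<j}K_{ij}y_iy_j\Big),$$
where $J=\operatorname{artanh}(\lambda^2\tanh\beta)$. All maximizers are equally likely, and the other phase vectors have total probability at most $2^ke^{-\ell J}$. Majority votes among the unused terminals recover all phases, except with probability at most $ke^{-\lambda^2\ell/2}$.

Take $\ell$ and $1/\eta$ to be large multiples of $k$, depending on $\epsilon$. The model then has polynomially many variables. An approximate explanation of it, followed by the majority votes and the decoding of the inputs, approximates the selected distribution. □

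Theorem 6.1 is an equivalence, and gives no unconditional lower bound. Such a bound would imply $\mathcal{NP}\not\subseteq\mathcal P/\mathrm{poly}$, since selected distributions can be sampled with an $\mathcal{NP}$ oracle [5, 9]. There is, however, cryptographic evidence that the two statements are false. If they held, a fixed polynomial amount of advice would let one list any polynomial number of elements of an exponentially large, efficiently recognizable set. The incompressibility hypothesis of Bitansky and Lin [2] asserts that this is impossible for some such sets.

**6.2 Example.** For $\Delta=3$ the threshold is a conditional odds ratio of $9$. Let $G$ be a triangle-free cubic expander, with generic bounded fields and generic odds ratios between $1/8$ and $8$. No vertex of $G$ has a clique as its neighbourhood, so $G$ is not moral. By Proposition 2.4, the distribution has no faithful explanation. By Example 2.5, a dag without hidden variables needs a table of exponential size. Yet by Theorem 5.1, a network with $\tilde O(n)$ nodes generates it exactly. If odds ratios between $1/10$ and $10$ are allowed on all graphs of degree at most three, even approximate explanations of polynomial size would dispense with selection in general. □
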